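# When Can One Go Beyond Tikhonov? Minimax Rates and the Qualification of a Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning with kernels, saturation is regarded as a defect of an algorithm: Tikhonov regularization stops benefiting from the source condition at exponent $r=1/2$, and a better scheme removes this limit. We show that, beyond least squares, the learning problem itself can saturate. For general convex losses, smooth or not, we determine the rates attainable under a source condition of exponent $r$ on the Hessian and a capacity condition of exponent $\alpha$. They are governed by the modulus of continuity $\omega$ of the curvature of the conditional risk. Some estimator attains the rate $n^{-2s\alpha/(2s\alpha+1)}$ if and only if $s\le r+1/2$ and $\omega(\epsilon)=O(\epsilon^{1-1/s})$. A single estimator attains all these rates without knowing $r$ or $\alpha$. In particular, the three derivatives required by self-concordance cannot be lowered to any smaller order of smoothness. Every method for quantile regression with Lipschitz conditional densities saturates at $r=5/2$. For the Huber loss with no upper bound on the noise density, no estimator goes beyond the Tikhonov rate.

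## 1 Introduction

Let $(x_i,y_i)_{i\le n}$ be independent copies of a pair $(X,Y)$ with unknown law $\rho$. We look for a predictor $\theta$ in a reproducing kernel Hilbert space $\mathcal H$ with small risk
$$L(\theta)=\mathbb E\,\ell(Y,\theta(X)),$$
where $\ell$ is a convex loss. Assuming that $L$ has a minimizer $\theta^\star$, we ask how fast the excess risk $L(\hat\theta)-L(\theta^\star)$ of the best estimator decreases with $n$.

Two exponents usually describe the difficulty of this task. The *capacity* exponent $\alpha$ measures the decay of the spectrum. The *source* exponent $r$ states that $\theta^\star$ lies in the range of $H^r$, where $H$ is the Hessian of $L$ at $\theta^\star$. For least squares, the minimax rate is $a_n(r+1/2)$ [3, 5], where
$$a_n(s)=n^{-\frac{2s\alpha}{2s\alpha+1}}.$$
A regularization scheme of *qualification* $q$ attains $a_n(\min\{r+1/2,q\})$. Tikhonov regularization has $q=1$, and other spectral filters have arbitrarily large $q$ [4].

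Marteau-Ferey et al. [2] carried the analysis of Tikhonov regularization over to generalized self-concordant losses, and suggested that other schemes might remove the limit $r=1/2$. Beugnot, Mairal and Rudi [1] pursued this goal with iterated Tikhonov regularization. Both works use the least-squares rate as their benchmark. This leaves a more basic question: *for which losses can that benchmark be reached at all, and what replaces it otherwise?*

For least squares, $H$ depends only on the inputs. For other losses it also depends on the labels. In quantile regression, for instance, it involves the conditional density of $Y$ at the unknown quantile. A source condition is then useful only as far as $H$ can be learned.

Our main result makes this precise, with matching upper and lower bounds. A loss, together with a class of label distributions, has a qualification of its own that no algorithm can exceed. It is computed from the label distributions alone, without reference to the kernel.

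## 2 Background and Preliminaries

### 2.1 Definitions: Loss Function and Curvature Modulus

Let $\mathcal H$ be a separable Hilbert space of infinite dimension. We identify an input with its feature vector, so that $\theta(x)=\langle\theta,x\rangle$, and we assume $\|X\|\le1$. Labels belong to a standard Borel space $\mathcal Y$.

**Assumption 1 (Convex loss).** The loss $\ell:\mathcal Y\times\mathbb R\to\mathbb R$ is measurable. Each $\ell(y,\cdot)$ is convex, and is Lipschitz on bounded intervals uniformly in $y$.

We subtract $\ell(y,0)$ if necessary, so that all risks are finite. For a law $P$ on $\mathcal Y$, the *conditional risk* and its *curvature* are
$$L_P(t)=\int\ell(y,t)\,dP(y),\qquad w_P(t)=L_P''(t).$$
What is known about the labels is encoded in a set $\mathcal Q$ that contains the law $P_x$ of $Y$ given $X=x$.

**Assumption 2 (Label distributions).** The set $\mathcal Q$ is convex, and the following hold.

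1. There is $\kappa>0$ such that, for all $P\in\mathcal Q$, $L_P$ is $C^2$ on $[-2,2]$ and $\kappa\le w_P\le1$ there.
2. There are $R_+,R_-\in\mathcal Q$ with $L'_{R_+}>0>L'_{R_-}$ on $[-1,1]$.
3. Either $\mathcal Q$ is dominated by a $\sigma$-finite measure, or $\ell(y,\cdot)$ is $C^2$ on $[-2,2]$ with $\ell''$ uniformly bounded.

The bound $w_P\le 1$ is a normalization. The second condition ensures that the labels can push the prediction in either direction. The loss itself need not be differentiable.

Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

**Definition 1 (Curvature modulus).** For $\epsilon>0$, let
$$\omega(\epsilon)=\max\big\{\epsilon,\ \sup|w_P(t)-w_{P'}(t')|\big\},$$
where the supremum is over $P,P'\in\mathcal Q$ and $t,t'\in[-1,1]$ with $h(P,P')\le\epsilon$ and $|t-t'|\le\epsilon$.

The function $\omega$ is nondecreasing, and $\epsilon\le\omega(\epsilon)\le1$ for $\epsilon\le1$.

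### 2.2 Source and Capacity Conditions

We consider laws $\rho$ such that $P_X\in\mathcal Q$ almost surely and $L$ has a minimizer $\theta^\star\in\mathcal H$ with $|\theta^\star(X)|\le1$ almost surely. As in [1], $\theta^\star(x)$ need not minimize $L_{P_x}$. When it does, we call $\rho$ *well specified*. The covariance operator and the Hessian are
$$T=\mathbb E[X\otimes X],\qquad H=\mathbb E\big[w_{P_X}(\theta^\star(X))\,X\otimes X\big].$$
They satisfy $\kappa T\preceq H\preceq T\preceq I$.

**Assumption 3 (Source condition).** $\theta^\star=H^rv$, with $r>0$ and $\|v\|\le D$.

**Assumption 4 (Capacity condition).** $\operatorname{Tr}T(T+\lambda I)^{-1}\le S\lambda^{-1/\alpha}$ for all $\lambda>0$, with $\alpha>1$.

Assumption 3 is the source condition of [1, 2]. Up to constants, the trace in Assumption 4 bounds the degrees of freedom used there. The two are equivalent when the conditional second moment of $\ell'(Y,\theta^\star(X))$ is bounded below.

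Let $\mathcal P$ be the set of all such $\rho$. The minimax risk is
$$\mathfrak M_n=\inf_{\hat\theta}\ \sup_{\rho\in\mathcal P}\ \mathbb E\big[L(\hat\theta)-L(\theta^\star)\big].$$

### 2.3 Previous Results

**Least squares and self-concordant losses.** The saturation of kernel ridge regression is proved in [6], as a lower bound for that algorithm. For self-concordant losses, the rate $a_n(r+1/2)$ is obtained in [2] for $r\le1/2$. It is stated in [1] for all $r$, and transferred to density ratio estimation in [7]. We use no result of [1] and make no claim about iterated Tikhonov regularization. In particular we avoid Lemma 1 of [1], which we could not verify: its proof multiplies an operator inequality by an operator that is assumed to commute with only one side.

**Nonsmooth losses.** Tikhonov regularization is analyzed below its saturation point for quantile regression in [8], and for general M-estimators in [9]. The closest positive result beyond that point is due to Wang et al. [10]. They use spectral truncation with Lipschitz losses, for a fixed design and a target aligned with the kernel matrix. The operator that defines regularity is then known to the learner, so the obstruction studied here does not arise.

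**Ideas used in the proofs.** The Hellinger modulus of a linear functional was introduced by Donoho and Liu [11]. Our Lemma 1 is a version of the duality theorem of Polyanskiy and Wu [12]. That errors in an operator can limit a minimax rate is familiar from inverse problems [13]. Risk minimization over kernel principal components appears in [14], and kernel estimates of the quantile Hessian appear in [15].

## 3 Main Result

For a function $\Omega\ge0$, define
$$\Delta_n(\Omega)=\inf_{0<\epsilon\le1}\Big\{\epsilon^2+\frac1n\Big(\frac{\Omega(\epsilon)}{\epsilon}\Big)^{1/\alpha}\Big\}.$$

**Theorem 1 (Minimax rates for convex losses).** Suppose Assumptions 1 and 2 hold. Let $r>0$ and $\alpha>1$, and let $D,S$ exceed constants depending on $\ell,\mathcal Q,r,\alpha$.

**(a)** For every $s>0$,
$$\mathfrak M_n=O(a_n(s))\quad\Longleftrightarrow\quad s\le r+\tfrac12\ \text{ and }\ \omega(\epsilon)=O(\epsilon^{1-1/s})\text{ as }\epsilon\to0 .$$

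**(b)** If $r\notin(1/2,1)$, or if $\omega(\epsilon)\asymp\epsilon^\gamma$ for some $\gamma\in[0,1]$, then
$$\mathfrak M_n\asymp a_n(r+\tfrac12)+\Delta_n(\omega)\qquad\text{as }n\to\infty. \tag{1}$$

The lower bound in (1) holds for all $r$ and $\omega$, even when the law of $X$ is known. If $w_{R_+}$ and $w_{R_-}$ are Lipschitz, it holds over well-specified distributions. All upper bounds are attained by the estimator of Definition 2, which depends only on $\ell$, $\mathcal Q$ and $D$.

**The qualification of a loss.** If $\omega(\epsilon)\asymp\epsilon^\gamma$, the theorem reads
$$\mathfrak M_n\asymp n^{-\frac{2s\alpha}{2s\alpha+1}},\qquad s=\min\{r+\tfrac12,\ q\},\qquad q=\frac1{1-\gamma}\in[1,\infty].$$
This is the usual rate of a spectral filter of qualification $q$, but here it is the best rate over all estimators. We call $q$ the *qualification* of $(\ell,\mathcal Q)$.

**Role of the Hessian.** If $H$ is replaced by $T$ in Assumption 3, our upper bound applies with the constant weight $W=1$ and with $\epsilon$ in place of $\omega(\epsilon)$. Every loss then attains the least-squares rate. Saturation is thus caused by the unknown variation of the curvature with the input.

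*Example.* Take $\alpha=2$ and $r=10$. By Section 4, the minimax rate is $n^{-42/43}$ for the logistic loss, and $n^{-12/13}$ for median regression with Lipschitz densities. For the Huber loss with no upper bound on the density, it is the Tikhonov rate $n^{-4/5}$.

### 3.1 Sketch of the proof

**Why every estimator saturates.** Consider the most favorable case, where $\theta^\star$ is an eigenvector of $H$ with an eigenvalue $\sigma$ of order one. Writing $w(X)$ for the curvature, we have
$$\sigma\theta^\star=\mathbb E[w(X)\theta^\star(X)X].$$
Along an eigenfunction of $T$ with eigenvalue $\lambda$, the $L^2$ coefficient of $\theta^\star$ is therefore $\lambda/\sigma$ times that of $w\theta^\star$. A perturbation of size $\epsilon$ can change $w$ by $\omega(\epsilon)$, which leaves room to move $\theta^\star$ by $\lambda\omega(\epsilon)$. At accuracy $\epsilon$, all directions with $\lambda\ge\epsilon/\omega(\epsilon)$ remain free. There can be $(\omega(\epsilon)/\epsilon)^{1/\alpha}$ of them, and each costs $1/n$. Appendix B.3 builds such perturbations while keeping the source condition exact.

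**Learning the curvature.** The same modulus describes how well the curvature can be recovered from one label.

**Lemma 1 (Curvature weights).** There is a constant $C$ such that, for every $\epsilon>0$ and $t\in[-1,1]$, some bounded measurable $W_{\epsilon,t}:\mathcal Y\to\mathbb R$ satisfies, for all $P\in\mathcal Q$,
$$|\mathbb E_PW_{\epsilon,t}-w_P(t)|\le C\omega(\epsilon),\qquad \mathbb E_PW_{\epsilon,t}^2\le C\,\omega(\epsilon)^2/\epsilon^2 .$$

**Bounding the bias and the variance.** Hessians estimated with these weights may be indefinite and very noisy, so we never invert them. We use them only to enlarge the principal subspace of the inputs, and we minimize the original loss over the enlarged subspace. Its dimension controls the variance. Its approximation error is the usual bias plus a small multiple of the error of a pilot estimator. Repeating the construction on samples of doubling size removes the pilot's error without a logarithmic loss.

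### 3.2 The estimator

Write $A_\lambda=A+\lambda I$, $\|\theta\|_A=\|A^{1/2}\theta\|$, and $\Theta=\{\theta:\|\theta\|\le D+1\}$.

**Definition 2 (Reweighted subspace estimator).** A *stage of size $n$*, where $n$ is a power of two, receives a pilot $\tilde\theta\in\Theta$ and four fresh samples $\mathcal D_1,\dots,\mathcal D_4$ of size $n$. For each $\lambda\in\{1,1/2,1/4,\dots,1/n\}$ it proceeds as follows.

1. Let $\hat T$ be the empirical covariance of $\mathcal D_1$. Let $V_0$ be the span of its eigenvectors with eigenvalue at least $\lambda$.
2. Let $\delta(x)$ be the least number $2^j$, $j\in\mathbb Z$, with $\delta(x)^2\ge(1+\|x\|^2_{\hat T_\lambda^{-1}})/n$. Let $t(x)$ be a point of $\delta(x)\mathbb Z\cap[-1,1]$ nearest to $\tilde\theta(x)$.
3. Take disjoint folds of $\mathcal D_2$ of sizes $n/2^i$, for $1\le i\le\log_2n$. Let $\hat H_i$ be the average of $W_{\delta(x),t(x)}(y)\,x\otimes x$ over fold $i$, and set
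$$V_i=V_0+\hat H_iV_{i-1}.$$
4. For each $i\ge0$, minimize the empirical risk on $\mathcal D_3$ over $V_i\cap\Theta$.

Among all these candidates, the stage returns one with the least empirical risk on $\mathcal D_4$. The estimator starts from the pilot $0$ and runs stages of sizes $1,2,4,\dots$ while enough data remain. Each output is the next pilot, and the last output is returned.

Step 4 is a finite-dimensional convex problem, and the inputs enter only through kernel evaluations.

## 4 Examples

**Settings.** Fix $\tau\in(0,1)$. Let $p_0$ be a density with $\tau$-quantile $0$, equal to a constant $w_0>0$ on $[-5,5]$, and with $\sqrt{p_0}$ smooth and compactly supported. We consider three cases.

- *Smooth losses.* The loss is $C^2$, $\mathcal Q$ consists of all laws on $\mathcal Y$, and Assumption 2 holds. The logistic loss is an example.
- *Huber loss.* Here $\ell=(y-t)^2/2$ for $|y-t|\le1$, and $\ell=|y-t|-1/2$ otherwise. Take $\tau=1/2$ and $p_0$ even. For $q\in[1,\infty]$, $\mathcal Q$ consists of the densities with $p\ge w_0/2$ on $[-3,3]$ and $\|p\|_{L^q}\le\|p_0\|_{L^q}+1$. The last constraint is void for $q=1$.
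- *Quantile loss.* Here $\ell=(y-t)(\tau-\mathbf 1_{y<t})$. For $\beta>0$, $\mathcal Q$ consists of the densities with $w_0/2\le p\le1$ on $[-2,2]$ and Hölder norm $\|p\|_{C^\beta}\le\|p_0\|_{C^\beta}+1$. The case $\beta=1$ means Lipschitz.

In the last two cases Assumption 2 holds with $R_\pm=p_0(\cdot\pm2)$, whose curvatures are constant on $[-2,2]$.

**Proposition 1 (Qualification of usual losses).** The moduli and qualifications are as follows.

| Loss | Order of $\omega(\epsilon)$ | Qualification |
|---|---|---|
| Smooth | $\epsilon+\sup_y\sup_{\lvert t-t'\rvert\le\epsilon}\lvert\ell''(y,t)-\ell''(y,t')\rvert$ | $1/(1-\gamma)$ if this is $\asymp\epsilon^\gamma$ |
| Huber, density bounded in $L^q$ | $\epsilon^{1-1/q}$ | $q$ |
| Quantile, $\beta\le1/2$ | $\epsilon^\beta$ | $1/(1-\beta)$ |
| Quantile, $\beta\ge1/2$ | $\epsilon^{2\beta/(2\beta+1)}$ | $2\beta+1$ |

**Self-concordance is nearly necessary.** By Theorem 1(a), a smooth loss admits the least-squares rate for every $r$ if and only if $\ell''$ is Hölder on $[-1,1]$ with every exponent below one, uniformly in $y$. Generalized self-concordance, $|\ell'''|\le C\ell''$, gives exponent one. No fixed smaller exponent suffices.

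**Spline kernels.** Saturation also occurs for a fixed classical kernel, of the type used in the experiments of [1]. Let $\alpha$ be an even integer and let the inputs be uniform on $\mathbb R/\mathbb Z$. Let $\mathcal H$ be the Sobolev space with norm
$$\|f\|^2=N\int\big(f^2+(f^{(\alpha/2)})^2\big),$$
where $N$ is chosen so that the feature vectors have norm one.

**Theorem 2 (Saturation of quantile regression with splines).** In this setting, take the quantile loss, and let $q$ be its qualification. Consider only well-specified distributions for which $\theta^\star$ is an eigenfunction of $H$ with eigenvalue $w_0/N$. These satisfy the source condition for every $r$. The minimax excess risk over them is of order $n^{-2q\alpha/(2q\alpha+1)}$.

## 5 Conclusion

Whether one can learn faster than Tikhonov regularization is decided by the loss and the label model, through the modulus $\omega$. For self-concordant losses the least-squares benchmark is the right one. For quantile regression it is unattainable beyond an explicit source exponent, whatever finite smoothness the noise has.

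Our analysis assumes scalar predictions, curvature bounded below, and a known class $\mathcal Q$. For $1/2<r<1$ and moduli that are not of power type, it identifies all attainable polynomial rates but not the exact order of $\mathfrak M_n$. We leave these extensions open.

# Appendix

## A Notations and basic results

The positive constants $c,C$ may change from line to line. They depend only on $\ell,\mathcal Q,r,\alpha,D,S$ and the exponents in the statement at hand. We write $\mathcal E(\theta)=L(\theta)-L(\theta^\star)$, and use the elementary inequalities
$$h^2(P,P')\le\int\frac{(dP-dP')^2}{dP+dP'}\le2h^2(P,P'),\qquad\int|dP-dP'|\le2h(P,P'). \tag{2}$$

**Lemma 2 (Growth of the modulus).** For all $z,\epsilon>0$, $\ \omega(z)\le4\omega(\epsilon)\max\{1,z/\epsilon\}$.

*Proof.* It suffices to treat $z=K\epsilon$ with $K\ge1$. Let $h(P,P')\le z$ and $|t-t'|\le z$. Moving from $t$ to $t'$ in $\lceil K\rceil$ steps gives $|w_{P'}(t)-w_{P'}(t')|\le2K\omega(\epsilon)$.

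The two laws $\frac{P+P'}2\pm\frac{P-P'}{4K}$ belong to $\mathcal Q$, and by (2) their Hellinger distance is at most $\epsilon$. Since $w_P$ is affine in $P$, this gives $|w_P(t)-w_{P'}(t)|\le2K\omega(\epsilon)$. ∎

**Lemma 3 (Risk and distance).** For every $\theta\in\mathcal H$,
$$\mathcal E(\theta)\ge\tfrac\kappa2\,\mathbb E\min\{1,(\theta(X)-\theta^\star(X))^2\}.$$
For $\theta\in\Theta$, we have $c\|\theta-\theta^\star\|_T^2\le\mathcal E(\theta)\le C\|\theta-\theta^\star\|_T^2$.

*Proof.* Optimality gives $\mathbb E[L'_{P_X}(\theta^\star(X))X]=0$. Hence $\mathcal E(\theta)$ is the expectation of
$$L_P(t)-L_P(t^\star)-L_P'(t^\star)(t-t^\star),\qquad P=P_X,\quad t=\theta(X),\quad t^\star=\theta^\star(X).$$
For $|t-t^\star|\le1$, this lies between $\frac\kappa2(t-t^\star)^2$ and $\frac12(t-t^\star)^2$. For $|t-t^\star|>1$, it is at least $\kappa/2$ by convexity. When $\theta\in\Theta$, both it and $|t-t^\star|$ are bounded by constants. ∎

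**Proof of Lemma 1.** If $\ell''$ exists and is bounded, take $W_{\epsilon,t}=\ell''(\cdot,t)$. Otherwise, fix a dominating measure and put $K=16\omega(\epsilon)/\epsilon^2$. For $\|W\|_{L^\infty}\le3K$ and $(P,P',Q)\in\mathcal Q^3$, define
$$\Phi=\big(\mathbb E_PW-w_P(t)\big)-\big(\mathbb E_{P'}W-w_{P'}(t)\big)+\frac{\mathbb E_QW^2}{6K}.$$

Fix the triple. Let $\bar P=(P+P'+Q)/3$, denote densities by lower-case letters, and set $\chi^2=\int(p-p')^2/\bar p$. By (2), the laws $(P+\bar P)/2$ and $(P'+\bar P)/2$ are within Hellinger distance $\chi$. Lemma 2 gives
$$|w_P(t)-w_{P'}(t)|\le8\omega(\epsilon)(1+\chi^2/\epsilon^2)=8\omega(\epsilon)+K\chi^2/2 .$$
The function $W=-K(p-p')/\bar p$, with $0/0=0$, is bounded by $3K$. It satisfies $\mathbb E_PW-\mathbb E_{P'}W=-K\chi^2$ and $\mathbb E_QW^2\le3K^2\chi^2$. For this $W$, therefore, $\Phi\le8\omega(\epsilon)$.

Fan's theorem [16] gives $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second. It applies here with the weak* topology on the ball of $L^\infty$. Indeed, $\Phi$ is affine in the triple, and $\mathbb E_QW^2=\sup_{g\in L^\infty}\mathbb E_Q(2gW-g^2)$ is lower semicontinuous. So a single $W$ satisfies $\Phi\le8\omega(\epsilon)$ for all triples.

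Taking $P=P'$ gives $\mathbb E_QW^2\le768\,\omega(\epsilon)^2/\epsilon^2$. Dropping the last term of $\Phi$ shows that the bias $\mathbb E_PW-w_P(t)$ varies by at most $8\omega(\epsilon)$ over $\mathcal Q$. Subtract from $W$ its bias at one fixed law. This constant has absolute value at most $1+28\omega(\epsilon)/\epsilon\le29\omega(\epsilon)/\epsilon$, so both claims follow. ∎

## B Proof of Theorem 1

We prove the upper bound $C\big(a_n(r+1/2)+\Delta_n(\Omega)\big)$ in each of three cases:

- **(I)** $r\le1/2$ and $\Omega=0$.
- **(II)** $r\ge1$ and $\Omega=\omega$.
- **(III)** $1/2<r<1$ and $\Omega(\epsilon)=\epsilon^\gamma$, where $0\le\gamma<2r-1$ and $\omega(\epsilon)=O(\epsilon^\gamma)$.

### B.1 Bounding the bias

Put $k=\lceil r-1/2\rceil\ge0$. Fix a stage of size $n\ge2^k$, its pilot $\tilde\theta$, and a value $\lambda$ of its grid. Let $\mathcal G$ be the event $\frac12T_\lambda\preceq\hat T_\lambda\preceq\frac32T_\lambda$, which depends only on $\mathcal D_1$.

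**Proposition 2 (Approximation by the enlarged subspace).** On $\mathcal G$, for every $\epsilon\in(0,1]$,
$$\mathbb E\Big[\min_{\theta\in V_k\cap\Theta}\|\theta-\theta^\star\|_T^2\,\Big|\,\mathcal D_1\Big]\le C\lambda^{2r+1}+C\Big(\frac{\lambda\Omega(\epsilon)}\epsilon\Big)^2\Big(\epsilon^2+\frac{\lambda^{-1/\alpha}}n+\|\tilde\theta-\theta^\star\|_T^2\Big).$$

*Proof.* All expectations are conditional on $\mathcal D_1$. Write $\|\cdot\|_+=\|\cdot\|_{T_\lambda}$ and $\|\cdot\|_-=\|\cdot\|_{T_\lambda^{-1}}$. Let $\Pi$ be the orthogonal projector onto $V_0$. Since $\hat T_\lambda\preceq2\lambda I$ on $V_0^\perp$,
$$\|(I-\Pi)z\|_+\le\sqrt2\,\|\hat T_\lambda^{1/2}(I-\Pi)z\|\le2\sqrt2\,\lambda\|\hat T_\lambda^{-1/2}z\|\le4\lambda\|z\|_- . \tag{3}$$

**One Hessian product.** Let $Z=\delta(X)+|\tilde\theta(X)-\theta^\star(X)|$, so that $|t(X)-\theta^\star(X)|\le Z$. Since $\delta\le2$, both $Z$ and $\omega(Z)$ are bounded by constants. On $\mathcal G$,
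$$\tfrac23\|x\|_-^2\le n\,\delta(x)^2\le4(1+2\|x\|_-^2).$$
As $\mathbb E\|X\|_-^2=\operatorname{Tr}TT_\lambda^{-1}$, we obtain
$$\mathbb EZ^2\le C\big(\lambda^{-1/\alpha}/n+\|\tilde\theta-\theta^\star\|_T^2\big). \tag{4}$$

Write $W=W_{\delta(X),t(X)}(Y)$. By Lemma 1 and Definition 1,
$$\big|\mathbb E[W\mid X]-w_{P_X}(\theta^\star(X))\big|\le C\omega(Z),\qquad \mathbb E[W^2\mid X]\,\|X\|_-^2\le Cn\,\omega(Z)^2 .$$
Fix $z\in\mathcal H$ and $1\le i\le k$. The first bound controls the bias of $\hat H_iz$, because $\|\mathbb E[g(X)X]\|_-^2\le\mathbb Eg(X)^2$ for every $g$. The second controls its variance, because the fold has at least $n/2^k$ points. Together they give
$$\mathbb E\|(\hat H_i-H)z\|_-^2\le C\,\mathbb E[z(X)^2\omega(Z)^2]. \tag{5}$$

**Recursion.** For $0\le j\le k$, put $u_j=H^{r-j}\mathbf 1_{[\lambda,\infty)}(H)v$, so that $u_{j-1}=Hu_j$. Since $\kappa T\preceq H\preceq T$ and $r-k\le1/2$,
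$$\|u_0-\theta^\star\|_+\le C\lambda^{r+1/2},\qquad\|u_k\|_-\le D\lambda^{r-k-1/2}.$$
Define
$$z_0=\Pi u_k,\qquad z_i=\Pi u_{k-i}+(I-\Pi)\hat H_iz_{i-1},\qquad d_i=z_i-u_{k-i}.$$
Then $z_i\in V_i$, and (3) gives $\|d_0\|_+\le C\lambda^{r-k+1/2}$. For $i\ge1$,
$$d_i=(I-\Pi)\big[(\hat H_i-H)z_{i-1}+Hd_{i-1}\big].$$
The vector $z_{i-1}=u_{k-i+1}+d_{i-1}$ is independent of fold $i$. Use (3), (5), the boundedness of $\omega(Z)$, and $\|Hd\|_-\le\|d\|_+$ to get
$$\mathbb E\|d_i\|_+^2\le C\lambda^2\Big(\mathbb E\|d_{i-1}\|_+^2+\mathbb E[u_{k-i+1}(X)^2\omega(Z)^2]\Big).$$
Iterating,
$$\mathbb E\|z_k-\theta^\star\|_+^2\le C\lambda^{2r+1}+C\sum_{j=1}^k\lambda^{2j}\,\mathbb E[u_j(X)^2\omega(Z)^2]. \tag{6}$$

We claim that the sum is at most
$$C\lambda^2\Omega(\epsilon)^2\big(1+\mathbb EZ^2/\epsilon^2\big). \tag{7}$$
In case (I), the sum is empty. In case (II), $|u_j(X)|\le\|u_j\|\le D\lambda^{1-j}$, and Lemma 2 gives (7).

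In case (III), $k=1$. Split $u_1=\sum_\mu u^\mu$ according to the spectral intervals $(\mu/2,\mu]$ of $H$, for $\mu=1,1/2,1/4,\dots$. Then $|u^\mu(X)|\le C\mu^{r-1}$ and $\|u^\mu\|_T\le C\mu^{r-1/2}$. By Hölder's inequality,
$$\|u^\mu(X)Z^\gamma\|_{L^2}\le\|u^\mu(X)\|_{L^\infty}^\gamma\|u^\mu\|_T^{1-\gamma}\|Z\|_{L^2}^\gamma\le C\mu^{r-1/2-\gamma/2}\|Z\|_{L^2}^\gamma .$$
The exponent of $\mu$ is positive, so these bounds are summable. Since $\omega(Z)\le CZ^\gamma$, the sum in (6) is at most $C\lambda^2(\mathbb EZ^2)^\gamma$, which implies (7).

**The norm constraint.** If $\|z_k-\theta^\star\|\le1$, then $z_k\in\Theta$. Otherwise $\|z_k-\theta^\star\|_+^2\ge\lambda$, while by (3) the point $\Pi\theta^\star\in V_k\cap\Theta$ satisfies $\|\Pi\theta^\star-\theta^\star\|_+^2\le16D^2\lambda$. In both cases the minimum in the statement is at most $C\|z_k-\theta^\star\|_+^2$. Now combine (4), (6) and (7). ∎

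### B.2 Bounding the variance and iterating

On $\mathcal G$,
$$\dim V_k\le(k+1)\dim V_0\le2(k+1)\operatorname{Tr}\hat T\hat T_\lambda^{-1}\le4(k+1)\operatorname{Tr}\hat TT_\lambda^{-1}.$$
The last quantity has expectation at most $C\lambda^{-1/\alpha}$.

Let $E_n=\mathbb E\|\hat\theta-\theta^\star\|_T^2$ for the output of the stage of size $n$. Apply Lemma 6(i) to $\mathcal D_3$, and Lemma 6(ii) to the $(1+\log_2n)^2$ candidates. Use Proposition 2 on $\mathcal G$. Off $\mathcal G$, use Lemma 5 and the boundedness of $\Theta$. For every $\lambda$ in the grid and every $\epsilon\in(0,1]$, this gives
$$E_n\le C_0\Big[\lambda^{2r+1}+\frac{\lambda^{-1/\alpha}+\log n}n+\frac{e^{-n\lambda/18}}\lambda+\Big(\frac{\lambda\Omega(\epsilon)}\epsilon\Big)^2\Big(\epsilon^2+\frac{\lambda^{-1/\alpha}}n+E_{n/2}\Big)\Big]. \tag{8}$$

Put $b_n=a_n(r+1/2)+\Delta_n(\Omega)$. The sequence $nb_n$ is nondecreasing. Since $\Omega\le1$ on $(0,1]$, we have $\Delta_n(\Omega)\le2a_n(1)$, and therefore
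$$n^{1/(1+\alpha(2r+1))}\le nb_n\le3n^{1/(1+\alpha)}.$$

Fix $\eta\in(0,1]$ with $C_0\eta^2\le1/4$. Choose $\epsilon$ with $\epsilon^2+n^{-1}(\Omega(\epsilon)/\epsilon)^{1/\alpha}\le b_n$. Let $\lambda$ be the largest power of two not exceeding $\eta(nb_n)^{-\alpha}$. Then
$$\lambda\Omega(\epsilon)/\epsilon\le\eta,\qquad\lambda^{2r+1}\le b_n,\qquad\lambda^{-1/\alpha}/n\le Cb_n,\qquad\lambda\ge cn^{-\alpha/(1+\alpha)}.$$
For large $n$, this $\lambda$ belongs to the grid, and (8) becomes $E_n\le Cb_n+E_{n/2}/4$. As $b_{n/2}\le2b_n$,
$$\frac{E_n}{b_n}\le C+\frac12\,\frac{E_{n/2}}{b_{n/2}}.$$
The finitely many earlier stages have bounded error, so $E_n\le Cb_n$ for all stages.

With $n\ge4$ observations in total, the last stage has size at least $n/16$. By Lemma 3 and the monotonicity of $nb_n$,
$$\sup_{\rho\in\mathcal P}\mathbb E\,\mathcal E(\hat\theta)\le C\big(a_n(r+\tfrac12)+\Delta_n(\Omega)\big). \tag{9}$$

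### B.3 Lower bounds

**Prescribing the slope.** For $P\in\mathcal Q$, $t\in[-1,1]$ and real numbers $\pi_0,g$, define the possibly signed mixture
$$M(P,t;\pi_0,g)=\pi_0P+\pi_+R_++\pi_-R_-,$$
where
$$\pi_+=\frac{g-\pi_0L_P'(t)-(1-\pi_0)L_{R_-}'(t)}{L_{R_+}'(t)-L_{R_-}'(t)},\qquad\pi_-=1-\pi_0-\pi_+ .$$
By construction, $L_M'(t)=g$. When $\pi_0=0$, we write $M(t;g)$.

The slopes $L'_P(t)$ are uniformly bounded, and $\pm L'_{R_\pm}\ge c$ on $[-1,1]$. Hence there is $\eta_0>0$ such that $\pi_\pm\ge\eta_0$ whenever $0\le\pi_0\le\eta_0$ and $|g|\le\eta_0$. In this range, $M\in\mathcal Q$.

In the same range, let $M'=M(P',t';\pi_0,g)$ have weights $\pi'_\pm$. Then
$$|\pi_\pm-\pi_\pm'|+h(M,M')\le C\big(h(P,P')+|t-t'|\big). \tag{10}$$
Indeed, (2) gives $|L_P'(t)-L'_{P'}(t')|\le Ch(P,P')+|t-t'|$, which bounds the change of weights. Subadditivity of $h^2$ on nonnegative measures then gives
$$h^2(M,M')\le\pi_0h^2(P,P')+\sum_\pm\Big(\sqrt{\pi_\pm}-\sqrt{\pi'_\pm}\Big)^2.$$

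**The classical term.** Let $e_0',e_0,e_1,e_2,\dots$ be orthonormal. Put $m=\lceil n^{1/(1+\alpha(2r+1))}\rceil$ and $\epsilon^2=m/n$. Let $X$ be uniform on the points $m^{(1-\alpha)/2}e_j$, $1\le j\le m$. For $\xi\in\{-1,1\}^m$, give the $j$-th point the label law $M(\xi_j\epsilon;0)$.

This distribution is well specified, with $\theta_\xi=\epsilon m^{(\alpha-1)/2}\sum_j\xi_je_j$. The nonzero eigenvalues of $T$ equal $m^{-\alpha}$. The capacity condition follows from
$$\sigma/(\sigma+\lambda)\le(\sigma/\lambda)^{1/\alpha}\qquad(\sigma\ge0). \tag{11}$$
The source condition holds because $\|H^{-r}\theta_\xi\|^2\le\kappa^{-2r}\epsilon^2m^{\alpha(2r+1)}\le C$. By (10) and Lemma 7, $\mathfrak M_n\ge c\,a_n(r+1/2)$ for large $n$.

For the second term, we first need a pair of label laws with equal slopes and different curvatures.

**Lemma 4 (A hard pair).** Suppose $\epsilon\le1/2$ and $\omega(\epsilon)/\epsilon$ exceeds a sufficiently large constant. Then there are $M,M'\in\mathcal Q$, $t,t'\in[-1,1]$ and $g\in[0,\eta_0]$ with
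$$\epsilon\le|t-t'|\le3\epsilon,\quad h(M,M')\le C\epsilon,\quad L_M'(t)=L_{M'}'(t')=g,\quad|w_M(t)-w_{M'}(t')|\ge c\,\omega(\epsilon).$$
If $w_{R_+}$ and $w_{R_-}$ are Lipschitz, one can take $g=0$.

*Proof.* In Definition 1, take $(P,t)$ and $(P',t')$ whose curvatures differ by at least $\omega(\epsilon)/2$. Choose $t''\in[-1,1]$ with $|t''-t|=2\epsilon$. The curvature $w_P(t'')$ differs from one of the two by at least $\omega(\epsilon)/4$. After renaming,
$$h(P,P')\le\epsilon,\qquad\epsilon\le|t-t'|\le3\epsilon,\qquad|w_P(t)-w_{P'}(t')|\ge\omega(\epsilon)/4 .$$
With the weights of $M(P,t;\pi_0,g)$, put
$$\Gamma(\pi_0,g)=\pi_0\big(w_P(t)-w_{P'}(t')\big)+\sum_\pm\pi_\pm\big(w_{R_\pm}(t)-w_{R_\pm}(t')\big).$$
This function is affine on $\mathbb R^2$. At the bounded point $(1,L_P'(t))$ we have $\pi_\pm=0$, so $|\Gamma|\ge\omega(\epsilon)/4$ there. Hence $|\Gamma|\ge c\,\omega(\epsilon)$ at one of the points $(0,0)$, $(\eta_0,0)$, $(0,\eta_0)$.

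Define $M$ and $M'$ with these parameters. By (10), $h(M,M')\le C\epsilon$ and $w_M(t)-w_{M'}(t')=\Gamma+O(\epsilon)$. If $w_{R_\pm}$ are Lipschitz, the sum in $\Gamma$ is $O(\epsilon)$, so $(\eta_0,0)$ works. ∎

**The saturation term.** Write $\Delta_n=\Delta_n(\omega)$, and let $n$ be large. We may assume $\Delta_n\ge a_n(r+1/2)$, since otherwise the classical bound suffices. Put
$$\epsilon^2=\Delta_n/2,\qquad m=\lceil n\epsilon^2\rceil .$$
Then $\epsilon$ is small and $m$ is large. The definition of $\Delta_n$ gives $n^{-1}(\omega(\epsilon)/\epsilon)^{1/\alpha}\ge\epsilon^2$, so
$$\epsilon/\omega(\epsilon)\le Cm^{-\alpha}. \tag{12}$$
Thus Lemma 4 applies. Set
$$w=w_M(t),\quad w'=w_{M'}(t'),\quad a=\frac{t+t'}2,\quad d=\frac{t-t'}2,\quad b=-\operatorname{sign}\frac d{w-w'} .$$

Let $\mu>0$ be a parameter to be chosen, and put $x_{j,\pm1}=e_0/2\pm\sqrt{m\mu}\,e_j$ for $1\le j\le m$. For $\xi\in\{-1,1\}^m$, define $\rho_\xi$ by the following table.

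| Input | Probability | Label law | Value of $\theta_\xi$ |
|---|---|---|---|
| $x_{j,\xi_j}$ | $1/(6m)$ | $M$ | $t$ |
| $x_{j,-\xi_j}$ | $1/(6m)$ | $M'$ | $t'$ |
| $x_1=e_0/2$ | $1/3$ | $M(a;-g)$ | $a$ |
| $x_2=e_0/4+e_0'/8$ | $1/3$ | $M(b;0)$ | $b$ |

The last column lists the values of
$$\theta_\xi=\theta^0+\frac d{\sqrt\mu}\,\bar e,\qquad\theta^0=2a\,e_0+(8b-4a)e_0',\qquad\bar e=\frac1{\sqrt m}\sum_{j=1}^m\xi_je_j .$$
The gradient of the risk at $\theta_\xi$ is $\frac g6e_0-\frac g6e_0=0$, so $\theta_\xi$ is a minimizer. The distribution is well specified if $g=0$. The law of $X$ does not depend on $\xi$.

**Enforcing the source condition.** Let $w_1,w_2$ be the curvatures at $x_1,x_2$. The span of $e_0,e_0',\bar e$ is invariant under $H$. On this span, $H$ has the block form
$$\begin{pmatrix}A&\frac{w-w'}{12}\sqrt\mu\,e_0\\[2pt] \frac{w-w'}{12}\sqrt\mu\,e_0^\top&\frac{w+w'}6\mu\end{pmatrix},\qquad A=\zeta\,e_0\otimes e_0+\frac{w_2}3x_2\otimes x_2,\qquad\zeta=\frac{w+w'+2w_1}{24}.$$
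This matrix does not depend on $\xi$. We have $\zeta\in[\kappa/6,1/6]$, and $A\succeq\sigma_0I$ on the span of $e_0,e_0'$ for some $\sigma_0>0$ depending only on $\kappa$.

By interlacing, the two largest eigenvalues of the matrix are at least $\sigma_0$. The smallest, $\nu(\mu)$, is continuous in $\mu$ and lies in $[0,\mu/3]$. For $\mu\le\sigma_0$, its eigenvector is
$$\bar e-\tfrac{w-w'}{12}\sqrt\mu\,(A-\nu(\mu)I)^{-1}e_0 .$$
The vector $\theta_\xi$ is orthogonal to it exactly when
$$\mu J(\mu)=\frac{12d}{w-w'},\qquad J(\mu)=\big\langle(A-\nu(\mu)I)^{-1}e_0,\theta^0\big\rangle. \tag{13}$$

Since $A(e_0-2e_0')=\zeta e_0$, we have $J(0)=(10a-16b)/\zeta$. This number has sign $-b$, and its absolute value lies in $[36,156/\kappa]$. Also $|J(\mu)-J(0)|\le C\mu$. So on an interval $[0,\mu_0]$ depending only on $\kappa$, the function $J$ has sign $-b$ and $1\le|J|\le C$.

The right side of (13) also has sign $-b$, and by (12) it is $O(m^{-\alpha})$. The intermediate value theorem gives a solution with
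$$\mu\asymp\frac{|d|}{|w-w'|}\le Cm^{-\alpha}.$$
We fix this $\mu$.

**Membership in $\mathcal P$.** Since $m\mu\le Cm^{1-\alpha}$ is small, $\|X\|\le1$. The operator $T$ has two eigenvalues at most one and $m$ eigenvalues equal to $\mu/3$, so (11) gives the capacity condition.

Next, $d^2/\mu\le C|d|\,|w-w'|\le C$, so $\|\theta_\xi\|\le C$. By (13), $\theta_\xi$ is a combination of two eigenvectors of $H$ with eigenvalues at least $\sigma_0$. Therefore $\|H^{-r}\theta_\xi\|\le C\sigma_0^{-r}$, and $\rho_\xi\in\mathcal P$.

Lemma 7, with $B_j=\{x_{j,1},x_{j,-1}\}$, now gives $\mathfrak M_n\ge c\,\Delta_n$. Together with the classical term,
$$\mathfrak M_n\ge c\big(a_n(r+\tfrac12)+\Delta_n(\omega)\big). \tag{14}$$

### B.4 Matching the bounds

Balancing the two terms in the definition of $\Delta_n$ shows that
$$\Delta_n(\epsilon\mapsto\epsilon^{1-1/s})\asymp a_n(s)\quad(1\le s<\infty),\qquad\Delta_n(\epsilon\mapsto\epsilon)=1/n. \tag{15}$$

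**Sufficiency in (a).** For $r\le1/2$, use (9) in case (I). For $r>1/2$ we may assume $s\ge1$, because both conditions hold at $s=1$. If $r\ge1$, use case (II) and (15). If $r<1$, use case (III) with $\gamma=1-1/s$, noting that $\gamma\le s-1\le r-1/2<2r-1$.

**Necessity in (a).** Suppose $\mathfrak M_n=O(a_n(s))$. By (14), $s\le r+1/2$, and there are numbers $\epsilon_n$ with
$$\epsilon_n\le\bar\epsilon_n:=C\sqrt{a_n(s)},\qquad\omega(\epsilon_n)/\epsilon_n\le C(na_n(s))^\alpha\le C\bar\epsilon_n^{-1/s}.$$
Lemma 2 gives $\omega(\bar\epsilon_n)\le C\bar\epsilon_n^{1-1/s}$. Since $\omega$ is monotone, $\bar\epsilon_n\to0$ and $\bar\epsilon_{n+1}/\bar\epsilon_n\to1$, it follows that $\omega(\epsilon)=O(\epsilon^{1-1/s})$.

**Part (b).** For $r\notin(1/2,1)$, combine (9) and (14). If $\omega(\epsilon)\asymp\epsilon^\gamma$, combine (14) and (15) with part (a) at $s=\min\{r+1/2,1/(1-\gamma)\}$. ∎

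## C Proofs for the examples

Fix a smooth even function $\psi$ supported in $(-1,1)$, with $\int\psi=0$, $\psi(0)>0$ and $\|\psi\|_{C^\beta}\le w_0/2$. For $0<\eta\le1$, put $\psi_\eta=\eta^\beta\psi(\cdot/\eta)$, and put $\psi_0=0$. Each $\psi_\eta$ has Hölder norm at most $w_0/2$, and has zero integral on each side of the origin.

### C.1 Proof of Proposition 1

**Smooth losses.** Here $w_P(t)=\mathbb E_P\ell''(Y,t)$. The upper bound follows from (2), and the lower bound follows by taking point masses.

**Huber loss.** Here $w_P(t)=P([t-1,t+1])$. Changing $P$ alters this by at most $h(P,P')$. Changing $t$ by $\epsilon$ alters it by at most $C\epsilon^{1-1/q}$, by Hölder's inequality.

Conversely, mix $p_0$ with the uniform law on $[1,1+\epsilon]$, giving the latter the weight $\epsilon^{1-1/q}/2$. The mixture belongs to $\mathcal Q$, and $w_P(\epsilon)-w_P(0)$ equals this weight.

**Quantile loss.** Here $w_P(t)=p(t)$. Changing $t$ by $\epsilon$ alters it by at most $C\epsilon^{\min\{\beta,1\}}$. Since the densities are bounded, $\|p-p'\|_{L^2}\le Ch(P,P')$. Convolving with a compactly supported kernel of order at least $\beta$ and bandwidth $\eta$ gives
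$$|p(t)-p'(t)|\le C\big(\eta^\beta+\eta^{-1/2}h(P,P')\big).$$
With $\eta=\epsilon^{2/(2\beta+1)}$, we obtain $\omega(\epsilon)\le C(\epsilon^\beta+\epsilon^{2\beta/(2\beta+1)})$.

The first term is attained by evaluating $p_0+\psi_\epsilon$ at $0$ and at $\epsilon$. The second is attained by comparing $p_0$ and $p_0+\psi_\eta$ at $0$, since their Hellinger distance is at most $C\eta^{\beta+1/2}$. ∎

### C.2 Proof of Theorem 2

For these distributions, $\|\theta^\star\|^2=(N/w_0)\|\theta^\star\|_H^2\le N/w_0$. So the source condition holds for each $r$, with $D=(N/w_0)^{r+1/2}$. The eigenvalues of $T$ are of order $j^{-\alpha}$. The upper bound follows from Theorem 1 with $r\ge q$.

For the lower bound, integration by parts shows that $Hf=(w_0/N)f$ whenever $f$ is smooth and positive and the curvature at $x$ equals
$$w_0\big(1+(-1)^{\alpha/2}f^{(\alpha)}(x)/f(x)\big). \tag{16}$$

**The quantile functions.** Let $\varphi_0:\mathbb R\to[0,1]$ be smooth, nonzero and supported in $(0,1)$. Put $\varphi=\varphi_0^{2\alpha}$, so that $|\varphi^{(\alpha)}|\le C\sqrt\varphi$. Set
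$$\gamma=1-1/q,\qquad m=\lceil n^{1/(2q\alpha+1)}\rceil,\qquad\epsilon=c_0m^{-q\alpha},$$
with $c_0\le1$ a small constant. On $B_j=[(j-1)/m,j/m)$, let $u(x)=\epsilon\varphi(mx-j+1)$. Define $f_\xi=1/2+u$ on $B_j$ if $\xi_j=1$, and $f_\xi=1/2$ on $B_j$ otherwise.

When $\xi_j=1$, (16) requires the curvature $w_0+z(x)$, where
$$z=w_0(-1)^{\alpha/2}\frac{u^{(\alpha)}}{1/2+u},\qquad|z|\le C\epsilon m^\alpha\sqrt{u/\epsilon}=Cc_0^{1/q}\epsilon^\gamma\sqrt{u/\epsilon}. \tag{17}$$

**The label laws.** Fix $x\in B_j$. For large $n$, we can choose $\eta\in[0,1]$ and a sign so that $g=\pm\psi_\eta(\cdot-1/2-u)$ equals $z$ at its center. If $\xi_j=1$, use the label density $p_0(\cdot-1/2-u)+g$. Its quantile is $1/2+u$, and its value there is $w_0+z$. If $\xi_j=-1$, we distinguish two cases.

- If $\beta\ge1/2$, use $p_0(\cdot-1/2)$. The Hellinger distance between the two laws is at most $C(u+\eta^{\beta+1/2})$. This is at most $C\epsilon$, by (17) and $\gamma=2\beta/(2\beta+1)$.
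- If $\beta<1/2$, use $p_0(\cdot-1/2)+g$. Here $\gamma=\beta$ and $\sqrt{u/\epsilon}\le(u/\epsilon)^\beta$, so (17) gives $\eta\le u$ for small $c_0$. Thus $g$ vanishes on $(-\infty,1/2]$. The two densities agree on the support of $g$, so their Hellinger distance is that of the two translates of $p_0$, at most $C\epsilon$.

In both cases the density has quantile $1/2$ and value $w_0$ there.

All these densities belong to $\mathcal Q$. The distributions are well specified with $\theta^\star=f_\xi$, and (16) holds. Since $n\epsilon^2\le m$ and $\int_{B_j}u^2=c\epsilon^2/m$, Lemma 7 gives the lower bound $c\epsilon^2\asymp a_n(q)$. ∎

## D Technical lemmas

The three lemmas below are standard.

**Lemma 5 (Concentration of the covariance).** For $\lambda\le1$, $\ \mathbb P(\mathcal G^c)\le16\lambda^{-1}e^{-n\lambda/18}$.

*Proof.* We use the intrinsic Bernstein inequality [17, Thm. 7.7.1], which extends to Hilbert space as in [18]. Let $A_i$ be independent, centered and self-adjoint, with $\|A_i\|\le b$ and $\sum_i\mathbb EA_i^2\preceq\Sigma$. Then, for $u\ge\|\Sigma\|^{1/2}+b/3$,
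$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge u\Big)\le8\frac{\operatorname{Tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{u^2/2}{\|\Sigma\|+bu/3}\Big).$$
Take $A_i=T_\lambda^{-1/2}(X_i\otimes X_i-T)T_\lambda^{-1/2}$, $b=1/\lambda$, $u=n/2$, and $\Sigma=\frac n\lambda(TT_\lambda^{-1}+e_0\otimes e_0)$. Then $n/\lambda\le\|\Sigma\|\le2n/\lambda$ and $\operatorname{Tr}\Sigma/\|\Sigma\|\le2/\lambda$. The condition on $u$ holds if $n\lambda\ge18$, and the claim is trivial otherwise. ∎

**Lemma 6 (Empirical risk minimization).** Let $\hat\theta$ minimize the empirical risk $\hat L$ of $n$ observations over a fixed set $F\subset\Theta$. Then
$$\mathbb E\|\hat\theta-\theta^\star\|_T^2\le C\Big(\min_{\theta\in F}\|\theta-\theta^\star\|_T^2+\frac dn\Big)$$
in each of the following cases:

- (i) $F=V\cap\Theta$ for a finite-dimensional subspace $V$, and $d=1+\dim V$;
- (ii) $F$ is finite, and $d=1+\log|F|$.

*Proof.* (i) Let $\theta_0$ attain the minimum, and put $a=\|\theta_0-\theta^\star\|_T$. Define
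$$G(u)=\sup\big\{|(\hat L-L)(\theta)-(\hat L-L)(\theta_0)|:\ \theta\in F,\ \|\theta-\theta_0\|_T\le u\big\}.$$
Symmetrization and contraction give $\mathbb EG(u)\le Cu\sqrt{d/n}$. The loss differences are bounded by $C$ and have variance at most $Cu^2$. So Talagrand's inequality [19] gives, with probability at least $1-e^{-z}$,
$$G(u)\le2\,\mathbb EG(u)+C\big(u\sqrt{z/n}+z/n\big).$$

Suppose $\|\hat\theta-\theta_0\|_T\ge u$. By convexity, some $\theta\in F$ satisfies $\|\theta-\theta_0\|_T=u$ and $\hat L(\theta)\le\hat L(\theta_0)$. For $u\ge Ca$, Lemma 3 then gives $G(u)\ge L(\theta)-L(\theta_0)\ge cu^2$. Taking $z$ to be a small multiple of $nu^2$, we get
$$\mathbb P(\|\hat\theta-\theta_0\|_T\ge u)\le e^{-cnu^2}\qquad\text{for }u\ge C\big(a+\sqrt{d/n}\big).$$
Integrating this tail proves (i).

(ii) By Bernstein's inequality, Lemma 3 and a union bound, with probability at least $1-2|F|e^{-z}$, all $\theta\in F$ satisfy
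$$|\hat L(\theta)-\hat L(\theta^\star)-\mathcal E(\theta)|\le\mathcal E(\theta)/2+Cz/n.$$
On this event, $\mathcal E(\hat\theta)\le3\min_F\mathcal E+Cz/n$. Integrate, and apply Lemma 3. ∎

**Lemma 7 (Assouad's method; see [20]).** Let $(\rho_\xi)_{\xi\in\{-1,1\}^m}$ be distributions in $\mathcal P$ with a common input law and minimizers $\theta_\xi$. Let $B_1,\dots,B_m$ be disjoint sets of inputs, each of probability at most $1/m$. Suppose that, for each $j$:

- flipping $\xi_j$ changes the label law only on $B_j$, and there by at most $C_1\epsilon$ in Hellinger distance;
- the restriction of $\theta_\xi$ to $B_j$ depends only on $\xi_j$, and its two versions are at squared $L^2$ distance at least $c_1\epsilon^2/m$.

If $n\epsilon^2\le m$ and $n\ge C_1^2$, then every estimator satisfies $\max_\xi\mathbb E_\xi\,\mathcal E(\hat\theta)\ge c\epsilon^2$, where $c$ depends only on $c_1,C_1,\kappa$.

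*Proof.* Let $\hat f$ be the function $\hat\theta(\cdot)$ clipped to $[-1,1]$. By Lemma 3, $\mathcal E(\hat\theta)\ge\frac\kappa8\|\hat f-\theta_\xi\|_{L^2}^2$. Estimate $\xi_j$ by the version nearest to $\hat f$ on $B_j$. Each wrong coordinate contributes at least $c_1\epsilon^2/(4m)$ to this squared norm.

Neighboring distributions have squared Hellinger distance at most $C_1^2/n$. For any test between their $n$-fold products, the two error probabilities therefore sum to at least $\frac12(1-C_1^2/(2n))^{2n}\ge c$. Average over $\xi$ and sum over $j$. ∎
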